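# Kalman Density Filters Are Nearly Bayes-Optimal for Large Unlabeled Swarms of Independent Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ independent agents diffusing in a cube of dimension $d\ge2$, with known uniformly elliptic dynamics and a density bounded above and below. At each sampling time, a sensor returns one noisy measurement per agent, without labels. The Bayes filter for the realized density must average over all data associations. We compare it with a linear Kalman filter for the Fokker–Planck equation. Let $h$ be the diffusion length per sampling period, and let $\varepsilon\in[h,1]$ be the scale to which one measurement locates an agent. Put $\ell=1$ for $d\ge3$ and $\ell=1+\log(1/h)$ for $d=2$. In the first part, we prove that if $Nh^d\ge C\ell(\varepsilon/h)\log N$, then no filter reduces the mean squared error of the Kalman filter by more than a fraction $C\ell\varepsilon^2/(Nh^{d+2})$, apart from a remainder below any prescribed power of $1/N$. The bound is uniform in time, covers kernel density estimates and their gradients, and applies to every per-agent sensor with $\varepsilon=1$. In the second part, we construct systems in which a fraction of order $\min\{1,\varepsilon^2/(Nh^{d+2})\}$ can be gained. The bound is therefore sharp in the worst case, up to a constant for $d\ge3$ and a logarithm for $d=2$.

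## I. Introduction

Mean-field feedback laws for swarms need an estimate of the density of the agents, and usually of its gradient. Zheng, Han and Lin [1], [2] proposed to obtain both from a Kalman filter for the Fokker–Planck equation, driven by a kernel density estimate (KDE). The design scales well because it never identifies or tracks individual agents.

It leaves open how much accuracy is given up. Optimality in [1] refers to a surrogate model in which the KDE error is Gaussian and independent across time. In a finite swarm the same agents generate every frame, and successive frames carry information about which point came from which. A nonlinear filter can use this information. To decide whether it helps, we work with the exact particle model. We estimate the realized density from noisy unlabeled snapshots, since with exact positions this density would simply be observed.

The exact filter for this problem sums over $(N!)^k$ associations after $k$ steps. Its approximations include moment filters [3], Kalman and Gaussian approximations for populations of Markov chains [4], [5], and optimal transport methods [6]. The closest rigorous result we know is due to Harchaoui, Liu and Pal [7]. For two samples and a fixed kernel, they show that the average over matchings is linear in the empirical measures up to $o_p(N^{-1/2})$. Other work on two samples treats detection of dependence [8], recovery of the matching [9], and its posterior at about one point per noise cell [10]. These results do not address filtering over long horizons at high sampling rates. There the transition kernel is nearly singular, mixing takes many frames, and small nonlinear gains can accumulate.

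Our contributions, for independent agents with known dynamics, are as follows.

1. We bound the gain of the Bayes filter over the Kalman filter, uniformly in time and explicitly in the population, sampling rate and sensor accuracy (Theorem 2).
2. For sensors as accurate as one diffusion step, polylogarithmically many agents per cell of side $h$ suffice for near-optimality. For arbitrary per-agent sensors, $N\gg\ell h^{-d-2}$ suffices (Corollary 1).
3. We show that the bound is attained up to the factor $\ell$ (Theorem 3). In particular, crowding alone does not make linear filtering optimal.

The proof examines the Hoeffding kernels of an arbitrary function of the data, as was done for sums of independent variables in [11], [12]. Invariance under relabeling gives binomial relations among these kernels, like those for contingency tables [13]. The main step is to take logarithms of these relations in a Banach algebra. They then become additive, with errors exponentially small in $Nh^d/\ell$.

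Section II collects preliminaries, and Section III states the problem. Section IV constructs the linear filter. Sections V and VI prove the upper and lower bounds, and Section VII concludes.

## II. Preliminaries

### A. Notations

Let $\Omega=[0,1]^d$ with $d\ge2$. For an integer $L\ge1$, divide $\Omega$ into cells of side $h=1/L$. We denote cells by $x,y,z$, and the sup-distance between their integer indices by $|x-y|$. Two cells are *near* if $|x-y|\le1$, and $x^*$ is the union of the cells near $x$. A *walk* is a sequence of cells in which consecutive cells share a face. Set $\ell=1+\log L$ if $d=2$, and $\ell=1$ otherwise.

We write $\mu(\varphi)=\int\varphi\,d\mu$. Unmarked norms and inner products are those of $L^2$ under the relevant probability law. Constants $c,C$ depend only on $d$, the constant $\kappa$ of Section III, and the exponent $a$ of Theorem 2.

### B. Hoeffding decomposition

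Let $Z^1,\dots,Z^N$ be independent with law $\Pi$, and let $V$ be a bounded, symmetric, centered function of them. Its bounded symmetric kernels $v_j$ are defined pointwise by
$$\mathbb E\,V(z_1,\dots,z_j,Z^{j+1},\dots,Z^N)=\sum_{\emptyset\ne B\subset\{1,\dots,j\}}v_{|B|}(z_B).\tag{1}$$
They satisfy $\mathbb EV^2=\sum_j\binom Nj\|v_j\|^2$ [15]. Put $\|V\|_N=(\mathbb EV^2/N)^{1/2}$. Since $\binom Nj\ge(N/j)^j$,
$$\|v_j\|\le\sqrt j\,(j/N)^{(j-1)/2}\,\|V\|_N.\tag{2}$$

## III. Problem formulation

The agents are independent copies of the reflected diffusion
$$dX=v(X,t)\,dt+\sigma(X,t)\,dW\quad\text{in }\Omega,\tag{3}$$
whose density solves the Fokker–Planck equation with no boundary flux. Let $X_k$ be the position at the $k$-th sampling time, $p_k$ its density, and $P_k$ the transition density to the next sampling time. The proofs use only the Markov property and the following bounds, where $\kappa\ge e$.

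**Assumption 1.** For all $k$, we have $\kappa^{-1}\le p_k\le\kappa$. For $\xi\in x$ and $\xi'\in y$,
$$\kappa^{-1}h^{-d}\,\mathbf 1_{\{|x-y|\le1\}}\le P_k(\xi,\xi')\le\kappa h^{-d}e^{-|x-y|}.$$

This holds for bounded drift, bounded, spatially Lipschitz and uniformly elliptic diffusion, and $p_0$ bounded above and below, with $h^2$ comparable to the sampling period. The constant $\kappa$ does not depend on that period (Appendix A). The dynamics may be nonlinear and time-varying.

Agent $i$ produces a measurement $Y_k^i$ in a standard Borel space, according to a known law that depends on $k$ and $X_k^i$. Given the positions, all measurements are independent. We write $S_k=(X_k,Y_k)$ for one agent.

**Assumption 2.** Let $X_k'$ be a conditionally independent copy of $X_k$ given $Y_k$. For some $\varepsilon\in[h,1]$ and all $k$ and $r\ge0$,
$$\mathbb P\big(|X_k-X_k'|_\infty>r\mid X_k\big)\le\kappa e^{-r/\varepsilon}.$$

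We set $R=\varepsilon/h$.

**Remark 1.** Every sensor satisfies Assumption 2 with $\varepsilon=1$. This includes missed detections, limited fields of view and bearing measurements. Pixels of side $\varepsilon_0\le1$ and Gaussian position noise of standard deviation $\varepsilon_0\le1$ satisfy it with $\varepsilon=\max\{h,\varepsilon_0\}$ (Appendix A).

The realized density and the observed snapshot are
$$\mu_k=\frac1N\sum_i\delta_{X_k^i},\qquad\nu_k=\frac1N\sum_i\delta_{Y_k^i}.$$
For measurements in $\mathbb R^d$, a Gaussian KDE determines $\nu_k$, so observing either one is equivalent. The Bayes filter is $\mu_k^*(\varphi)=\mathbb E[\mu_k(\varphi)\mid\nu_0,\dots,\nu_k]$.

**Problem 1.** Construct the best filter that is affine in the snapshots, and determine when its error is close to that of $\mu_k^*$.

## IV. Linear density estimation

### A. Kalman density filter

For $t\ge1$ and a function $w$ of $S_t$, let $\mathcal E(w)=\mathbb E\operatorname{Var}(w\mid S_{t-1})$. The following inequalities are proved in Appendix B.

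**Lemma 1.** Under Assumptions 1 and 2:

(i) $\mathcal E(\varphi)\ge c\sum_x\inf_b\int_{x^*}(\varphi-b)^2d\xi$ for functions $\varphi$ of $X_t$;

(ii) $\operatorname{Var}w\le CL^2\mathcal E(w)$;

(iii) $\mathbb E\operatorname{Var}(w\mid Y_t)\le CR^2\mathcal E(w)$.

On centered square-integrable functions, define
$$\mathcal A_k\varphi=\mathbb E[\varphi(X_{k+1})\mid X_k],\qquad\mathcal C_kg=\mathbb E[g(Y_k)\mid X_k].$$
The remainders $\mu_{k+1}(\varphi)-\mu_k(\mathcal A_k\varphi)$ and $\nu_k(g)-\mu_k(\mathcal C_kg)$ form a sequence of martingale differences. Their covariance operators are $\mathcal Q_k/N$ and $\mathcal R_k/N$, where
$$\mathcal Q_k=I-\mathcal A_k^*\mathcal A_k,\qquad\mathcal R_k=I-\mathcal C_k^*\mathcal C_k.$$
Starting from $\hat\mu_0^-=p_0$ and $\mathcal P_0=I$, the Kalman density filter is
$$\begin{aligned}
\mathcal K_k&=(\mathcal C_k^*\mathcal P_k\mathcal C_k+\mathcal R_k)^{-1}\mathcal C_k^*\mathcal P_k,\\
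\hat\mu_k(\varphi)&=\hat\mu_k^-(\varphi)+\nu_k(\mathcal K_k\varphi)-\hat\mu_k^-(\mathcal C_k\mathcal K_k\varphi),\\
\hat\mu_{k+1}^-(\varphi)&=\hat\mu_k(\mathcal A_k\varphi),\\
\mathcal P_{k+1}&=\mathcal A_k^*\mathcal P_k(I-\mathcal C_k\mathcal K_k)\mathcal A_k+\mathcal Q_k,
\end{aligned}\tag{4}$$
extended to constants by $\hat\mu_k(1)=\hat\mu_k^-(1)=1$. Unlike the filter in [1], it includes the process noise of a finite population. Its gains depend on neither $N$ nor the data.

### B. Well-posedness and stability

**Theorem 1.** Let Assumption 1 hold.

(i) (**Well-posedness**) The recursion (4) is well defined and gives the best affine estimate. It has the form $\hat\mu_k(\varphi)=p_k(\varphi)+\sum_{t\le k}\nu_t(g_t)$ with centered $g_t$. The residual
$$f=\varphi(X_k)-p_k(\varphi)-\sum_{t\le k}g_t(Y_t)\tag{5}$$
is orthogonal to every function of a single $Y_t$, $t\le k$. The mean squared error is $\|f\|^2/N$, and $\|f\|\le\|\varphi\|$.

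(ii) (**Stability**) Let $\tilde\mu_k$ be designed for another initial density $\tilde p_0$ for which Assumption 1 also holds. Then
$$\mathbb E|\tilde\mu_k(\varphi)-\hat\mu_k(\varphi)|^2\le CL^Ce^{-ck/L^2}\|\varphi\|^2.$$

*Proof.* (i) Lemma 1(ii) gives $\mathcal Q_k\ge\lambda I$ with $\lambda=cL^{-2}$. Inductively, $\mathcal P_k/N$ is the error covariance of the best affine prediction, so $\lambda I\le\mathcal P_k\le I$. The operator inverted in (4) is then at least $\lambda I$. The update is the orthogonal projection onto the new innovation, which proves the claims.

(ii) Let $\|\varphi\|=1$ and $\mathcal B_t=(I-\mathcal C_t\mathcal K_t)\mathcal A_t$. The Riccati equation gives
$$\mathcal B_t^*\mathcal P_t\mathcal B_t\le\mathcal P_{t+1}-\mathcal Q_t\le(1-\lambda)\mathcal P_{t+1}.$$
Since $\|\mathcal K_t\|\le1/\lambda$, both filters have weights satisfying $\|g_t\|\le CL^C(1-\lambda)^{(k-t)/2}$.

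Write $r_k=CL^Ce^{-ck/L^2}$. The two path laws have bounded density ratios, so the terms of (5) with $t<k/2$ have total norm at most $r_k$ under either law. The function $\tilde p_t/p_t-1$ evolves by $\mathcal A_t^*$, whose norm is at most $(1-\lambda)^{1/2}$. One further step bounds its supremum at a cost $CL^d$. Hence the laws of the path after time $k/2$ have density ratio within $r_k$ of one.

The risk of an affine filter with residual $f$ is $(\mathbb Ef)^2+\operatorname{Var}(f)/N$. For each of the two filters, it therefore changes by at most $r_k$ between the models, after adjusting constants. Each filter is optimal in its own model, so their true risks differ by at most $2r_k$. By orthogonality, this difference is the quantity in (ii). ∎

Thus the initial density need not be known once a transient has passed.

## V. Optimality among nonlinear filters

### A. Optimality bound

By orthogonality, $\mathbb E|\hat\mu_k(\varphi)-\mu_k^*(\varphi)|^2$ is exactly the largest reduction in mean squared error that any filter can achieve over (4).

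**Theorem 2 (Optimality).** Let Assumptions 1 and 2 hold, and let $a>0$. There is $C=C(d,\kappa,a)$ such that, if $N\ge2$ and
$$Nh^d\ge C\ell\,\frac{\varepsilon}{h}\log N,\tag{6}$$
then for all $k\ge0$ and $\varphi\in L^2(\Omega)$,
$$\mathbb E|\hat\mu_k(\varphi)-\mu_k^*(\varphi)|^2\le\frac{C\ell\varepsilon^2}{Nh^{d+2}}\,\mathbb E|\hat\mu_k(\varphi)-\mu_k(\varphi)|^2+N^{-a}\|\varphi\|^2.\tag{7}$$

**Corollary 1.** Let Assumption 1 hold and $N\ge2$.

(i) (**Accurate sensors**) For pixels or Gaussian noise of size at most $h$, the factor in (7) is $C\ell/(Nh^d)$, provided $Nh^d\ge C\ell\log N$.

(ii) (**Arbitrary sensors**) For every sensor, (7) holds with factor $C\ell/(Nh^{d+2})$, without condition (6).

*Proof.* Part (i) follows from Remark 1. For (ii), take $\varepsilon=1$ and put $b=Nh^{d+2}/\ell$. If $b$ is bounded, the claim is trivial, because the gain cannot exceed the error. Otherwise (6) reads $bL\ge C\log N$. This holds for large $b$, since $\log N\le\log b+(d+3)L$. ∎

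**Remark 2.** Summing (7) over an orthonormal basis extends it to Hilbert-valued $\varphi$. Taking $\varphi(\xi)=K(\cdot-\xi)\in H^1(\Omega)$ gives the bound for the smoothed density together with its gradient. The relative factor does not depend on the kernel $K$ or its bandwidth.

The rest of this section proves Theorem 2.

### B. An algebra of replaced agents

Fix $k$, and let $\Pi$ be the law of one path $Z=(S_0,\dots,S_{k+1})$. Set
$$\tau=c_0(h^d/\ell)^{1/2},\qquad D=\lfloor N\tau^2/4\rfloor,\qquad n=\lceil C_1R\log N\rceil,$$
with $c_0$ small and $C_1$ large. By (6), we may take $D/n$ larger than any fixed constant. Also $L^d\le N$, $D\le N$, and $1/D\le C\ell/(Nh^d)$.

Consider formal series $q=(q_0,q_1,\dots)$, where $q_j$ is a symmetric signed measure on $j$-tuples of paths. Multiply them by the symmetrized tensor product. The series with
$$\|q\|_{\mathfrak A}=\sum_{j\ge0}\tau^j\,\|dq_j/d\Pi^{\otimes j}\|<\infty$$
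form a commutative Banach algebra $\mathfrak A$. Let $\mathfrak A_0$ consist of its elements with $q_0=0$.

For a law $\rho$ on paths, let $[\rho]$ be the corresponding series of degree one, and put $T(\rho)=1+[\rho]$. Call $\rho$ *regular* if $\|[\rho]\|_{\mathfrak A}\le1/10$. In that case $T(\rho)$ has an inverse and a logarithm in $\mathfrak A$.

A *statistic* is a bounded centered function $V$ of the multisets $\{S_t^i\}_{i\le N}$, $0\le t\le k+1$. Define
$$\Lambda_V(q)=\sum_{j=1}^D\int v_j\,dq_j.$$
By (1), for $j\le D$, the value $\Lambda_V(T(\rho_1)\cdots T(\rho_j))$ is the mean of $V$ when $j$ agents are replaced by independent paths with laws $\rho_1,\dots,\rho_j$.

We also use random laws, which may be singular. A random law $\rho$ is *admissible* if $\mathbb E\rho\le C\Pi$. A pair of such laws is admissible if, in addition, $\mathbb E(\rho\otimes\rho')\le Ch^{-d}\Pi\otimes\Pi$. For random series, write
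$$q\approx q'\quad\text{if}\quad\|\Lambda_V(q-q')\|\le CD^{-1/2}\|V\|_N,$$
where the norm on the left is over their randomness. A statement holds *on an event* if it holds after multiplication by the indicator of that event.

Suppose two lists of $j$ laws contribute, in joint distribution, the same points to the snapshots on which $V$ depends. We then call
$$r=\prod_{i\le j}T(\rho_i)-\prod_{i\le j}T(\rho_i')$$
a *relation*. Write $q\equiv q'$ if $q-q'$ is a sum of at most $e^{Cn}$ terms $rw$ such that:

- $\|w\|_{\mathfrak A}\le e^{Cn}$, and $r$ is a relation with $j\le Cn$;
- each list in $r$ is regular, apart from at most one admissible law or one admissible pair.

Congruences may be multiplied by elements of norm at most $e^{Cn}$. A congruence built from regular laws may also be multiplied by $T(\rho)$ or $T(\rho)T(\rho')$ for admissible laws or pairs, by appending them to both lists. Within $\mathfrak A$, we may exponentiate congruent elements of norm at most $Cn$, and take logarithms of congruent elements within $1/2$ of one. In both cases the new difference is the old difference times an allowed multiplier. The constant $C$ grows only finitely many times, and $D/n$ is chosen afterwards.

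**Lemma 2.** Let $w\in\mathfrak A$ be random, with $\|w\|_{\mathfrak A}\le B$.

(i) If $\rho$ is a random law or zero, $\mathbb E\rho\le K\Pi$, and $w\in\mathfrak A_0$, then
$$\|\Lambda_V([\rho]w)\|\le CB\sqrt K\,D^{-1/2}\|V\|_N.$$

(ii) For an admissible pair, $\|\Lambda_V([\rho][\rho']w)\|\le CBD^{-1/2}\|V\|_N$.

(iii) $|\Lambda_V(w)|\le CB\sqrt N\,\|V\|_N$.

(iv) $q\equiv q'$ implies $q\approx q'$.

*Proof.* Put $a_j=\sqrt j\,(j/4D)^{(j-1)/2}$. By (2), $\tau^{1-j}\|v_j\|\le a_j\|V\|_N$. Apply Cauchy–Schwarz in the variables of $w$ and Jensen's inequality in the others. The contribution of degree $j$ is then at most $Ba_j\|V\|_N$ times
$$\sqrt K\ \text{ in (i)},\qquad C\tau h^{-d/2}\le C\ \text{ in (ii)},\qquad\tau^{-1}\le\sqrt N\ \text{ in (iii)}.$$
Only degrees $j\ge2$ occur in (i) and (ii). The three claims follow from $a_1=1$ and $\sum_{2\le j\le D}a_j\le CD^{-1/2}$.

For (iv), let $r$ be a relation with lists of length $j$. Appending further agents to both lists preserves the equality of means. Since $[\delta_z]=T(\delta_z)-1$, integration shows that $\Lambda_V(rw_i)=0$ for each homogeneous part $w_i$ with $i\le D-j$. All remaining terms have degree greater than $D/2$. The regular factors of either list have product of norm at most $2^j$, and $\sum_{D/2<i\le D}a_i\le C2^{-D/4}$. The estimates above therefore give
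$$\|\Lambda_V(q-q')\|\le e^{Cn}2^{-D/4}\|V\|_N.$$
This proves (iv) when $D/n$ is large. ∎

### C. Logarithmic potentials

Cut a path just before time $t$. Let $\alpha_x^t$ be the law of $(S_0,\dots,S_{t-1})$ given $X_{t-1}\in x$. Let $\beta_y^t$ and $\beta_s^t$ be the laws of $(S_t,\dots,S_{k+1})$ given $X_t\in y$ and given $S_t=s$, respectively. Juxtaposition denotes independent concatenation. For $t=0$ the past is empty. We omit $t$ when it is clear.

For $t\ge1$, the density of $\Pi$ with respect to the product of its past and future marginals is $P_{t-1}(X_{t-1},X_t)/p_t(X_t)$. Its restriction $\Pi_{xy}$ to $\{X_{t-1}\in x,\ X_t\in y\}$ thus satisfies
$$ch^d\,\mathbf 1_{\{|x-y|\le1\}}\,\alpha_x\beta_y\le\Pi_{xy}\le Ch^de^{-|x-y|}\,\alpha_x\beta_y.\tag{8}$$
For near cells, put $T_{xy}^t=T(\alpha_x\beta_y)$. These laws are regular, also for $t=0$, because $\|[\alpha_x\beta_y]\|_{\mathfrak A}\le Cc_0/\sqrt\ell$. For a walk $\gamma=(z_0,\dots,z_r)$, define
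$$I^t(\gamma)=\sum_{i=1}^r\big(\log T^t_{z_{i-1}z_i}-\log T^t_{z_{i-1}z_{i-1}}\big).$$

**Lemma 3.** There are $\theta_y^t\in\mathfrak A_0$ with $\|\theta_y^t\|_{\mathfrak A}\le Cc_0$ such that
$$I^t(\gamma)\equiv\theta_{y'}^t-\theta_y^t$$
for every walk from $y$ to $y'$ of length at most $dL$. Only regular laws occur in these congruences. For $t\ge1$, each $\theta_y^t$ is an average of sums $I^t(\gamma)$.

*Proof.* For $t=0$, take $\theta_y^0=\log T(\beta_y)$.

Let $t\ge1$. If $x$ is near two adjacent cells $z,z'$, exchanging two futures gives $T_{zz'}T_{xz}\equiv T_{zz}T_{xz'}$. The increment of $I$ from $z$ to $z'$ is therefore congruent to $\log T_{xz'}-\log T_{xz}$. Hence $I\equiv0$ around a unit square and along a step followed by its reversal. Two walks of length at most $CL$ with common endpoints differ by at most $CL^2$ such moves, as one sees by sorting their steps by coordinate. Their sums are thus congruent.

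We now use the random-path construction of a flow with small energy [14]. Fix a cell $o$. Join it to a uniformly chosen cell, and then to $y$, by monotone walks within bounded distance of the straight segments. Let $\theta_y$ be the mean of $I$ over this walk.

The first part visits $z$ only if the intermediate cell lies in a cone of aperture $C/(1+|z-o|)$, and similarly for the second part. The mean number of visits to $z$ is therefore at most
$$C(1+|z-o|)^{1-d}+C(1+|z-y|)^{1-d}.$$
The squares of these numbers sum to at most $C\ell$. So $\theta_y=\sum c_{zz'}\log T_{zz'}$ with $\sum c_{zz'}^2\le C\ell$. The laws $\alpha_z\beta_{z'}$ have disjoint supports. By orthogonality, the part of degree $j$ has norm at most $C\sqrt\ell\,(Cc_0/\sqrt\ell)^j$. Summation completes the proof. ∎

Put $\eta_y^t=\theta_y^t-\log T_{yy}^t$, and choose $c_0$ so that all $\theta$ and $\eta$ have norm at most $1/4$. For a state $s$ with position in cell $y$, define
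$$G_t(s)=[\alpha_y^t\beta_s^t]+\eta_y^t,\qquad H_t(s)=[\omega_s]+\eta_y^t-\theta_y^{t+1},$$
where $\omega_s=\alpha_y^t\,\delta_s\,\beta_y^{t+1}$.

Call a pair of positions *long* if their cells are at distance greater than $n$. The probability that $(X_{t-1},X_t)$ is long, given either endpoint, and the probability that $(X_t,X_t')$ is long, given $X_t$, are at most
$$\pi_0=CN^{-C_1/2}.\tag{9}$$

**Lemma 4.** Draw one path. Let $A=(S_0,\dots,S_{t-1})$ and $s=S_t$, and let $x,y$ be the cells of $X_{t-1},X_t$. For every statistic $V$:

(i) For $1\le t\le k+1$, on $\{|x-y|\le n\}$,
$$[\delta_A\beta_s]\approx G_t(s)+[\delta_A\beta_x]-\theta_x^t.$$

(ii) For $0\le t\le k$,
$$G_t(s)-\mathbb E[G_{t+1}(S_{t+1})\mid S_t=s]\approx H_t(s).$$

(iii) Let $0\le t\le k$, and suppose $V$ depends on time $t$ only through $\nu_t$. Let $s'=(X_t',Y_t)$, with cell $y'$. Then $H_t(s)\approx H_t(s')$ on $\{|y-y'|\le n\}$.

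*Proof.* (i) By (8), $\rho=\delta_A\beta_x$ and $\rho'=\alpha_y\beta_s$ are admissible. They form an admissible pair, since
$$\mathbb E(\rho\otimes\rho')\le Ch^d\sum_{x,y}\alpha_x\beta_x\otimes\alpha_y\beta_y\le Ch^{-d}\,\Pi\otimes\Pi.$$
Let $\gamma=(z_i)$ go from $y$ to $x$, adjusting the coordinates in order. Then
$$T(\delta_A\beta_s)\,T_{yy}\prod_iT_{z_{i-1}z_i}\equiv T(\rho)T(\rho')\prod_iT_{z_{i-1}z_{i-1}},$$
because both sides contain the same pasts and the same futures. By Lemma 3,
$$T(\delta_A\beta_s)\equiv T(\rho)T(\rho')e^\Theta,\qquad\Theta=\eta_y-\theta_x.$$
The right side minus $1+[\rho]+[\rho']+\Theta$ equals
$$[\rho][\rho']e^\Theta+([\rho]+[\rho'])(e^\Theta-1)+(e^\Theta-1-\Theta).$$
The first two terms are $\approx0$ by Lemma 2. The last is $\Theta w$ with bounded $w\in\mathfrak A_0$, and $\Theta\equiv-I(\gamma)-\log T_{yy}$.

Fix the displacement $b=y-x$. The last expression has at most $2d|b|+1$ terms, each a bounded multiple of some $[\alpha_z\beta_{z'}]$. For each term, distinct $x$ give distinct pairs $(z,z')$. By (8), this law, restricted to $\{y-x=b\}$, has mean at most $Ce^{-|b|}\Pi$. Since $\sum_b(1+|b|)e^{-|b|/2}<\infty$, Lemma 2(i) gives $\Theta w\approx0$.

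(ii) Apply (i) at time $t+1$. We may redraw $A$ from $\alpha_y^t$, because the resulting joint law is at most $C\Pi$. Averaging over $A$ gives, unless $(X_t,X_{t+1})$ is long,
$$[\alpha_y^t\delta_s\beta^{t+1}_{S_{t+1}}]\approx G_{t+1}(S_{t+1})+[\omega_s]-\theta_y^{t+1}.$$
Now average over $S_{t+1}$. The left side becomes $[\alpha_y^t\beta_s^t]$. By (9), Lemma 2(iii) and conditional Cauchy–Schwarz, long pairs contribute at most $C\sqrt{N\pi_0}\,\|V\|_N\le CD^{-1/2}\|V\|_N$. Adding $\eta_y^t$ proves (ii).

(iii) Given $S_t=s$, the past and future are independent, and their laws dominate $c\alpha_y^t$ and $c\beta_y^{t+1}$. So $\omega_s$ and $\omega_{s'}$ are admissible. For a shortest walk $(z_i)$ from $y$ to $y'$,
$$T(\omega_s)\prod_iT^t_{z_iz_i}\prod_iT^{t+1}_{z_{i-1}z_i}\equiv T(\omega_{s'})\prod_iT^t_{z_{i-1}z_i}\prod_iT^{t+1}_{z_{i-1}z_{i-1}}.$$
Indeed, the two lists contain the same pieces except for $s$ and $s'$, which have the same measurement. Lemma 3 turns this into
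$$e^\Xi(1+[\omega_s])\equiv1+[\omega_{s'}],\qquad\Xi=(\eta_y^t-\theta_y^{t+1})-(\eta_{y'}^t-\theta_{y'}^{t+1}).$$
Let $B(\zeta)=\zeta/(e^\zeta-1)$. Its power series converges at $\pm\Xi$, because $\|\Xi\|_{\mathfrak A}\le1$. Multiplying by $B(\Xi)$ and using $B(\Xi)e^\Xi=B(-\Xi)$, we obtain
$$\Xi+[\omega_s]-[\omega_{s'}]\equiv(B(\Xi)-1)[\omega_{s'}]-(B(-\Xi)-1)[\omega_s].$$
The left side is $H_t(s)-H_t(s')$. The right side is $\approx0$ by Lemma 2(i). ∎

### D. Proof of Theorem 2

Let $f$ be the residual (5), and put $F=\sum_if(Z^i)=N(\mu_k-\hat\mu_k)(\varphi)$. Let $U$ be a bounded centered function of $\nu_0,\dots,\nu_k$, with first Hoeffding kernel $u$. We will prove
$$|\langle u,f\rangle|\le C\|U\|_N\big(RD^{-1/2}\|f\|+N^{-a}\|\varphi\|\big).\tag{10}$$
Since $\mathbb E[UF]=N\langle u,f\rangle$, taking the supremum over $U$ bounds $\|\mathbb E[F\mid\nu_0,\dots,\nu_k]\|$. Dividing by $N$ and squaring gives (7).

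Write $f^{(t)}$ and $u^{(t)}$ for the martingale differences of $f$ and $u$ along $S_0,S_1,\dots$.

*Step 1: Bounds on the residual.* Put $\psi_t=\mathbb E[f\mid S_t]$ for $t\le k$. By Theorem 1, $\mathbb E[\psi_t\mid Y_t]=0$. Let $\Psi=\sum_t\psi_t$ and $w_t=\sum_{j\ge t}\mathbb E[\psi_j\mid S_t]$. The martingale decomposition gives $\|\Psi\|^2=\sum_t\mathcal E(w_t)$, where $\mathcal E$ means the variance at $t=0$. By Lemma 1(iii),
$$\|\Psi\|^2\le2\sum_t\langle\psi_t,w_t\rangle\le CR\sum_t\|\psi_t\|\,\mathcal E(w_t)^{1/2}\le CR\Big(\sum_t\|\psi_t\|^2\Big)^{1/2}\|\Psi\|.$$
Since $\sum_t\|\psi_t\|^2=\langle f,\Psi\rangle$, it follows that
$$\sum_t\|\psi_t\|^2\le CR^2\|f\|^2.\tag{11}$$

For long pairs we need two cruder bounds. Write $f=\sum_tf_t(S_t)$ with centered terms, and put $\bar f_t=\sum_{j\ge t}\mathbb E[f_j\mid S_t]$. Then
$$f^{(t)}=\bar f_t-\mathbb E[\bar f_t\mid S_{t-1}],\qquad f_t=\bar f_t-\mathbb E[\bar f_{t+1}\mid S_t].$$
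Lemma 1(ii) gives $\|\bar f_t\|\le CL\|f^{(t)}\|$. By (9),
$$\|f^{(t)}\mathbf 1_{\{(X_{t-1},X_t)\text{ long}\}}\|\le CL\sqrt{\pi_0}\,\|f^{(t)}\|.\tag{12}$$
Moreover, $\psi_t$ is a function of $Y_t$ plus
$$\chi_t=\psi_t-f_t+\mathbf 1_{\{t=k\}}\varphi,$$
and $\chi_t$ depends only on $X_t$. The preceding estimates give
$$\sum_t\|\chi_t\|^2\le CL^2\|\varphi\|^2.\tag{13}$$

*Step 2: Reduction to single times.* Let $\mathcal F_t$ be generated by all labeled states up to time $t$, with $\mathcal F_{-1}$ trivial. Put
$$V_t=\mathbb E[U\mid\mathcal F_t]-\mathbb E[U\mid\mathcal F_{t-1}],$$
defined pointwise by integrating the transition laws. Each $V_t$ is a statistic with first kernel $u^{(t)}$. Also $V_{k+1}=0$ and
$$\sum_t\|V_t\|_N^2=\|U\|_N^2.\tag{14}$$

Define $m_t(s)=\Lambda_{V_t}(G_t(s))$, so that $m_0=u^{(0)}$. By Lemma 4(i), $u^{(t)}$ equals $m_t(S_t)$ plus a function of the past plus an error. This error has norm at most $CD^{-1/2}\|V_t\|_N$ off long pairs, and at most $C\sqrt N\|V_t\|_N$ in total. Functions of the past are orthogonal to $f^{(t)}$. For large $C_1$, (12) and (14) therefore give
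$$\Big|\langle u,f\rangle-\sum_t\langle m_t,f^{(t)}\rangle\Big|\le CD^{-1/2}\|U\|_N\|f\|.\tag{15}$$
Summation by parts yields
$$\sum_t\langle m_t,f^{(t)}\rangle=\sum_t\langle b_t,\psi_t\rangle,\qquad b_t=m_t-\mathbb E[m_{t+1}\mid S_t].\tag{16}$$

*Step 3: Use of the sensor.* Put $W_t=V_t+V_{t+1}$ and $e_t=\|V_t\|_N+\|V_{t+1}\|_N$. By the Markov property, $W_t$ depends on time $t$ only through $\nu_t$. We first check that
$$\|b_t-\Lambda_{W_t}(H_t(S_t))\|\le CD^{-1/2}e_t.\tag{17}$$

All laws occurring in $G_t$ follow the true dynamics after time $t$, so $\Lambda_{V_{t+1}}(G_t)=0$. Next, the kernels of $V_t$ do not depend on later times. In evaluating $\Lambda_{V_t}(G_{t+1})$, we may thus replace every future attached to $\alpha_x^{t+1}$ by $\beta_x^{t+1}$. This turns $\theta^{t+1}$ into zero and $G_{t+1}$ into $[\alpha_y^{t+1}\beta_y^{t+1}]-\log T_{yy}^{t+1}$, where $y$ is the cell of $X_{t+1}$. By Lemma 2(i), this contribution has norm at most $CD^{-1/2}e_t$. Now (17) follows from Lemma 4(ii) applied to $W_t$.

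Let $S_t'=(X_t',Y_t)$. Since $\mathbb E[\psi_t\mid Y_t]=0$,
$$\langle b_t,\psi_t\rangle=\tfrac12\,\mathbb E\big[(b_t(S_t)-b_t(S_t'))(\psi_t(S_t)-\psi_t(S_t'))\big].$$
Off long pairs, (17) and Lemma 4(iii) bound the norm of the first factor by $CD^{-1/2}e_t$. On long pairs, we use $\|b_t\|\le C\sqrt Ne_t$ and the fact that the second factor is $\chi_t(X_t)-\chi_t(X_t')$. Therefore
$$|\langle b_t,\psi_t\rangle|\le Ce_t\big(D^{-1/2}\|\psi_t\|+\sqrt{N\pi_0}\,\|\chi_t\|\big).$$
Sum over $t$ using (11), (13) and (14), and choose $C_1$ so that $L\sqrt{N\pi_0}\le CN^{-a}$. Together with (15) and (16), this proves (10). ∎

## VI. Sharpness

The factor $R^2$ entered through (11). A fluctuation that the sensor cannot locate may persist for $R^2$ frames, and a nonlinear filter can collect evidence about it throughout that time. We now show that this happens. The statistic we use measures how fast fine-scale patterns decorrelate, in the spirit of correlation spectroscopy [17].

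**Theorem 3 (Sharpness).** There are $\kappa,R_0,c>0$, depending only on $d\ge2$, with the following property. Let $M\ge1$ be an integer and $R\ge R_0$ an even integer, and put $\varepsilon=1/M$ and $h=\varepsilon/R$. There are a system (3) with sampling period $h^2$ and a sensor satisfying Assumptions 1 and 2, and a function $\varphi$ with $\|\varphi\|^2=1/2$, such that for all $N\ge1$ and $k\ge R^2$,
$$\mathbb E|\hat\mu_k(\varphi)-\mu_k(\varphi)|^2=\frac1{2N},\qquad\mathbb E|\hat\mu_k(\varphi)-\mu_k^*(\varphi)|^2\ge\frac{c}{N}\min\Big\{1,\frac{\varepsilon^2}{Nh^{d+2}}\Big\}.$$

*Proof.* Take
$$\varphi(\xi)=\cos(\pi M\xi_2),\quad v=0,\quad\sigma=\operatorname{diag}(\sqrt{2+\varphi},1,\dots,1),\quad p_0=1.$$
The diffusion tensor has zero divergence. Hence the process is stationary and reversible, and Appendix A gives Assumption 1 uniformly in $M$ and $R$. The second coordinate is a reflected Brownian motion, so $\mathcal A\varphi=e^{-\pi^2/(2R^2)}\varphi$.

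Divide $\Omega$ into slabs $j/M\le\xi_2\le(j+1)/M$, and let $\iota$ reflect each slab in its midplane. The sensor reports the unordered pair $\{X,\iota X\}$. It satisfies Assumption 2, since $|X-\iota X|_\infty\le\varepsilon$. As $\varphi\circ\iota=-\varphi$, the variable $\varphi(X_k)$ is orthogonal to every function of a single $Y_t$. Thus $\hat\mu_k(\varphi)=0$, which proves the first claim.

There are $L^d/2$ mirror pairs of cells. For the $l$-th pair, let $e_l$ equal $\pm(2h^d)^{-1/2}$ on the lower and upper halves of both cells in direction $\xi_1$, and zero elsewhere. These functions are orthonormal and determined by the measurement. Define
$$E(\xi,\xi')=\sum_le_l(\xi)e_l(\xi'),\qquad U=\sum_{t=k-R^2+1}^k\ \sum_{i,j=1}^NE(X_{t-1}^i,X_t^j).$$
Then $U$ is a function of the observed snapshots.

The terms with $i=j$ have total variance at most $NR^4L^{2d}$. Each term with $i\ne j$ is centered given either path. Their sum thus has variance at most
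$$2N^2\sum_{t,t'}\sum_{l,l'}\langle e_l,\mathcal A^{|t-t'|}e_{l'}\rangle^2\le4N^2R^2\sum_l\langle e_l,(I-\mathcal A^2)^{-1}e_l\rangle.$$
Since $e_l$ has mean zero on every cell, Lemma 1(i) gives $\langle e_l,w\rangle^2\le C\langle w,(I-\mathcal A^2)w\rangle$. Each summand on the right is therefore bounded by $C$, and
$$\operatorname{Var}U\le CNR^4L^{2d}\,(1+Nh^d/R^2).\tag{18}$$

Let $F=\sum_i\varphi(X_k^i)$. Only the terms with $i=j$ correlate with $F$, so
$$\operatorname{Cov}(F,U)=N\,\mathbb E[E(X_0,X_1)\varphi(X_1)]\sum_{j<R^2}e^{-\pi^2j/(2R^2)}.$$
Let $e^\circ$ equal $\pm1$ on the corresponding halves of the unit cube, and zero outside it. Put
$$\Phi(b)=\mathbb E[e^\circ(\xi)e^\circ(\xi+\Gamma_b)],$$
where $\xi$ is uniform on that cube and $\Gamma_b$ is an independent centered Gaussian vector with covariance $\operatorname{diag}(b,1,\dots,1)$. By Plancherel's theorem, $\Phi$ is strictly decreasing.

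As $R\to\infty$, with probability tending to one, $X_0$ is at least $\sqrt R$ cells from the boundary and from all midplanes. Also $\varphi$ varies by $O(1/R)$ across a cell. Freezing the coefficient over one step therefore gives, uniformly in $M$,
$$h^d\,\mathbb E[E(X_0,X_1)\varphi(X_1)]\longrightarrow\frac12\int_0^1\cos(\pi r)\,\Phi(2+\cos\pi r)\,dr<0.$$
The sign follows by pairing $r$ with $1-r$. Hence $|\operatorname{Cov}(F,U)|\ge cNR^2L^d$ for $R\ge R_0$. Finally,
$$\mathbb E|\mu_k^*(\varphi)|^2\ge\frac{\operatorname{Cov}(F,U)^2}{N^2\operatorname{Var}U},$$
and (18) proves the second claim. ∎

**Remark 3.** With $R$ fixed, Theorem 3 shows that the scale $N\asymp h^{-d}$ cannot be improved for the class of sensors with $\varepsilon\asymp h$. With $M=1$, the dynamics and sensor are fixed and only the sampling period varies. The Kalman filter then loses a constant fraction throughout $h^{-d}\ll N\lesssim h^{-d-2}$, although the mean number of agents per cell diverges. This is a worst-case statement, and particular sensors may do better than (7) guarantees.

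## VII. Conclusion

For independent diffusing agents observed without labels, we bounded the relative gain of every nonlinear filter over the Kalman density filter by $C\ell\varepsilon^2/(Nh^{d+2})$, under the crowding condition (6) and up to a polynomially small remainder. A family of examples attains this order up to the factor $\ell$. Several questions remain: whether the logarithms in (6) and in the planar bound are needed, and whether the result extends to clutter, to consensus errors in a distributed implementation, and to agents coupled through density feedback.

## Appendices

### A. Verification of the assumptions

Put $\Sigma=\sigma\sigma^\top/2$. The Fokker–Planck equation reads
$$\partial_tp=\nabla\cdot\big(\Sigma\nabla p-(v-\nabla\cdot\Sigma)p\big).$$
Assume that $\Sigma$ is bounded and uniformly elliptic, and that $v-\nabla\cdot\Sigma$ is bounded, for all times. Reflection across the faces of $\Omega$ gives an equation of the same form on $\mathbb R^d$ with bounded measurable coefficients. By Aronson's theorem [16], its fundamental solution over a time interval of length $s\le1$ lies between
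$$K^{-1}s^{-d/2}e^{-K|\xi-\xi'|^2/s}\quad\text{and}\quad Ks^{-d/2}e^{-|\xi-\xi'|^2/(Ks)},$$
where $K$ depends only on $d$ and these coefficient bounds. Summing over mirror images gives bounds of the same form in $\Omega$.

For a sampling period $\Delta\le1$ and $L=\lceil\Delta^{-1/2}\rceil$, these imply the bounds on $P_k$. If $p_0$ is bounded above and below, integration bounds the density up to time one. For later times, apply the kernel bounds over the last unit interval. This proves Assumption 1.

Assumption 2 is immediate for pixels. For Gaussian noise, let $Y^\circ$ be the point of $\Omega$ closest to $Y$. Then $|X-Y^\circ|_\infty\le|X-Y|_\infty$. The posterior density is at most $\kappa^2$ times a product of truncated Gaussian densities, each with tail at most $e^{-r^2/(2\varepsilon_0^2)}$ about the corresponding coordinate of $Y^\circ$. The triangle inequality gives Assumption 2, after enlarging $\kappa$.

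### B. Proof of Lemma 1

Part (i) follows from the lower bounds in Assumption 1. For a box $B$ with sides of at most $r$ cells, the discrete Poincaré inequality for the cell means gives
$$\int_B(\varphi-\varphi_B)^2\le Cr^2\sum_{x\subset B}\inf_b\int_{x^*}(\varphi-b)^2,$$
where $\varphi_B$ is the mean over $B$. Taking $B=\Omega$ proves (ii) for functions of $X_t$.

For $r=1,2,4,\dots$, let $E_r=\{rh/2<|X_t-X_t'|_\infty\le rh\}$, omitting the lower limit when $r=1$. Cover $\Omega$ by boxes with sides of at most $2r$ cells and bounded overlap, so that any two points within distance $rh$ share a box. Exchangeability of $X_t,X_t'$ and Assumption 2 give
$$\mathbb E\big[(\varphi(X_t)-\varphi(X_t'))^2\mathbf 1_{E_r}\big]\le Ce^{-r/(2R)}\sum_B\int_B(\varphi-\varphi_B)^2\le Cr^2e^{-r/(2R)}\mathcal E(\varphi).$$
Summing over dyadic $r$ proves (iii) for functions of $X_t$.

For general $w$, put $\varphi=\mathbb E[w\mid X_t]$. Then $\mathcal E(w)=\mathcal E(\varphi)+\|w-\varphi\|^2$, and (ii) and (iii) follow from the triangle inequality. ∎
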